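# Distorting lower probabilities into solvable games: a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distorting a lower probability relaxes the claims of the coalitions in the associated game, and it has been proposed as a way of guaranteeing that the game has a solution. We determine how far the distortion may have to go when the solution sought is a von Neumann–Morgenstern stable set. On a space with $n$ elements, a classical bound gives a stable set once every proper event has lower probability at most $1/n$. We prove that this bound is asymptotically optimal, for all distortion procedures at once. For each $\varepsilon>0$ there is $\theta>0$ such that, for all large $n$, some lower probability with values in $\{0,\theta,1\}$ has no stable set after being distorted by any transforming function with $\phi(\theta)\ge(1+\varepsilon)/n$. This lower probability avoids sure loss, but is not coherent. Non-existence persists when the distorted model is replaced by its natural extension, and under small perturbations.

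**Keywords.** Distortion models, Coalitional games, Stable sets, Natural extension, Strong commutativity

## 1. Introduction

A lower probability on a finite space can also be read as a normalised coalitional game, whose core is the credal set [15]. Making the model more imprecise then amounts to lowering the claims of the coalitions. Subtracting a constant from them gives the strong $\delta$-core [12], while scaling them down is equivalent to subsidising the grand coalition [1].

Nieto-Barba, Montes and Miranda [10] place these operations in a common framework, where a transforming function is applied to the lower probability of each event. They study the vertical barrier models [2], which include the total variation, linear vacuous and pari mutuel models, and propose using distortions to ensure that a game has a solution. This raises the question of how much of the original model must be given up.

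If a solution means an element of the core, the question is well understood. For instance, dividing the claims of a superadditive game with $n$ players by $\sqrt n$ always suffices [1]. However, the core need not contain an objection to each allocation that it rejects. The solutions of von Neumann and Morgenstern [9], or *stable sets*, do have this property, but they may fail to exist. Lucas [7] gave the first example, Shapley and Shubik [13] obtained a totally balanced one from it, and Lucas and Rabie [8] found one with an empty core.

In the other direction, Gillies [4] showed that the core is a stable set when all the claims are small compared with the total. Claims of at most $1/n$ are small enough. Later work has examined when the core is stable, in particular as the worth of the grand coalition increases [3, 5, 14]. In a different model, that of job matching, stable sets exist generically [6].

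Since a game may have stable sets other than its core, one might expect a much milder distortion to be enough, at least when the core is already non-empty. We show that this is not so. We construct lower probabilities that avoid sure loss, whose only non-trivial value $\theta$ does not depend on $n$, and that have no stable set until this value is pushed below $(1+\varepsilon)/n$. The same lower probability works for every distortion procedure. As far as we know, it was open even whether a constant subsidy factor always gives a stable set to a game with non-empty core.

From Lucas [7] we borrow the use of complementary pairs of players and of three regions that dominate one another cyclically. To make these survive large distortions, we add a *reserve* of players that absorbs the freed mass, and we encode a convex cost function by coalitions that all have the same claim.

Section 2 fixes the notation, and Section 3 gives two conditions under which a distortion has a stable set. The main theorem is stated in Section 4 and its construction is described in Section 5. Section 6 concludes. All proofs are in Appendix A.

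## 2. Preliminaries

Let $\mathcal X$ have $n\ge2$ elements, called *players*. For $x\in\mathbb R^{\mathcal X}$ we write $x(A)=\sum_{j\in A}x(j)$, and $I_A$ is the indicator of $A$. A *game* is a function $v:\mathcal P(\mathcal X)\to\mathbb R$ with $v(\emptyset)=0$. Its *core* is
$$\mathcal M(v)=\{x\mid x(\mathcal X)=v(\mathcal X),\ x(A)\ge v(A)\ \ \forall A\subseteq\mathcal X\}.$$
When the core is non-empty, the *natural extension* of $v$ to events is $\widehat v(A)=\min_{x\in\mathcal M(v)}x(A)$.

A *lower probability* is a monotone game $\underline P$ with $\underline P(\mathcal X)=1$, and its core is its *credal set*. It *avoids sure loss* when the credal set is non-empty. It is *coherent* when, in addition, it coincides with its natural extension.

Following [10], a *transforming function* is a non-decreasing $\phi:[0,1]\to[0,1]$ with $\phi(t)\le t$. The *distortion* $\underline Q_\phi[\underline P]$ equals $\phi(\underline P(A))$ for $A\ne\mathcal X$, and $1$ on $\mathcal X$. The imprecise vertical barrier model (IVBM) uses $\phi(t)=\max\{bt+a,0\}$, where $a\le0\le b$ and $a+b\le1$. The imprecise total variation (ITV), linear vacuous (ILV) and pari mutuel (IPMM) models correspond to $(a,b)=(-\delta,1)$, $(0,1-\delta)$ and $(-\delta,1+\delta)$, respectively.

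An *imputation* of $v$ is a vector $x$ with $x(\mathcal X)=v(\mathcal X)$ and $x(j)\ge v(\{j\})$ for all $j$. An imputation $x$ *dominates* another one $y$ via $A\neq\emptyset$ if $x(A)\le v(A)$ and $x(j)>y(j)$ for all $j\in A$.

**Definition 2.1** ([9])**.** A set $V$ of imputations is *stable* if no element of $V$ dominates another, and every imputation outside $V$ is dominated by an element of $V$.

Elements of the core are undominated. Hence every stable set contains the core and excludes everything that the core dominates. In particular, if the core dominates all other imputations, it is the unique stable set.

We call $v$ *robustly unsolvable* if no game $w$ with $w(\mathcal X)=v(\mathcal X)$ and $\max_A|w(A)-v(A)|$ small enough has a stable set.

## 3. Distortions that guarantee a stable set

The core of a 2-monotone game is stable [11], and the IVBM preserves 2-monotonicity [10, Prop. 5.1]. For the ILV, the same conclusion follows from *strong commutativity*, property (P10) in [10]:
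$$\mathcal M\big(\underline Q^{\rm LV}_\delta[\underline P]\big)=\bigcup_{P\in\mathcal M(\underline P)}\mathcal M\big(\underline Q^{\rm LV}_\delta[P]\big)\qquad\forall\delta\in[0,1).$$
The reason is that this is a reformulation of a notion due to Sharkey [14]. The core of $\underline P$ is *large* if, whenever $y(A)\ge\underline P(A)$ for all $A$, there is $P\in\mathcal M(\underline P)$ with $P\le y$.

**Proposition 3.1.** *A coherent lower probability commutes strongly with the ILV if and only if its core is large. In that case, each of its ILV distortions has its credal set as its unique stable set.*

The second assertion is the known argument that large cores are stable [3, 14]. Without structural assumptions we have the following bound, which goes back to Gillies [4].

**Proposition 3.2.** *If a lower probability is at most $1/n$ on every event other than $\mathcal X$, then its credal set is its unique stable set.*

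## 4. Lower probabilities that resist every distortion

Our main result shows that the level $1/n$ is asymptotically optimal, even if any stable set is accepted and any distortion may be used.

**Theorem 4.1.** *For every $\varepsilon>0$ there are $\theta\in(0,1)$ and $n_0$ with the following property. On every space with $n\ge n_0$ elements there is a lower probability $\underline P$ that avoids sure loss, takes only the values $0$ and $\theta$ on events other than $\mathcal X$, and satisfies, for every transforming function $\phi$:*

1. *If $\phi(\theta)\le1/n$, the credal set of $\underline Q_\phi[\underline P]$ is its unique stable set.*
2. *If $\phi(\theta)\ge(1+\varepsilon)/n$, then $\underline Q_\phi[\underline P]$ has no stable set. Moreover, every lower probability between $\underline Q_\phi[\underline P]$ and its natural extension, both included, is robustly unsolvable.*

Thus, whichever procedure is chosen, this model must be made almost vacuous before it has a stable set. For the ILV we may also require superadditivity, at the price of a constant factor.

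**Corollary 4.1.** *There is a constant $C$ such that, for all large $n$, some superadditive lower probability on $n$ elements avoids sure loss and has no stable set under any ILV distortion with $0\le\delta\le1-C/n$. Conversely, every ILV distortion of a lower probability on $n$ elements with $\delta\ge1-1/n$ has a stable set.*

For superadditive games, then, a stable set may require a subsidy factor of order $n$, although $\sqrt n$ is enough for a non-empty core. The last part of the theorem also has a consequence for coherent models.

**Corollary 4.2.** *For all large $n$, the coherent lower probabilities on $n$ elements that have no stable set contain a non-empty open subset of $\mathbb R^{2^n-2}$.*

## 5. The construction

We rescale so that the non-trivial claims equal $1$ and the total is $T=1/\phi(\theta)$. The players will be split into a set $\mathcal X_0$ of fixed size and a large reserve $\mathcal X_1$.

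Certain pairs of players in $\mathcal X_0$ have a claim together with *any one* reserve player. For a core element to dominate through such a coalition, it must raise the minimum payoff of the whole reserve. It therefore cannot draw on the mass that is spread evenly over the reserve, however large $T$ is. Domination is then decided by the cost of satisfying the coalitions inside $\mathcal X_0$, and we begin by designing this cost.

### 5.1. A convex cost function

Fix a rational $\beta\in(0,1/10)$ and put $\eta=\beta^3/18$. Indices $i$ are taken modulo $3$. Consider nine disjoint pairs $E=\{a_E,b_E\}$, called *blocks* and named $L_i,L_i^*,S_i$, and three further elements $t_i$. Let $J$ be the set of these 21 elements.

Each block has a scale $\eta_E$ and two associated blocks $E',E''$:

| $E$ | $\eta_E$ | $E'$ | $E''$ |
|---|---|---|---|
| $L_i$ | $\eta$ | $L_i^*$ | $L_i^*$ |
| $L_i^*$ | $\eta$ | $L_i$ | $L_i$ |
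| $S_i$ | $\beta$ | $L_i$ | $L_{i-1}$ |

We say that $L_i,L_i^*,S_i,S_{i+1}$ are *$i$-active*. For each $i$ we fix reference values $r_i$ on a set $J_i\subset J$ of 13 elements:

| Elements of $J_i$ | Values of $r_i$ |
|---|---|
| $b_{L_i}$ and $b_{L_i^*}$ | $\beta+3\eta$ |
| $(a_{S_i},b_{S_i},t_i)$ | $(2\beta,\ 4\beta,\ 1-8\beta)$ |
| $(a_{S_{i+1}},b_{S_{i+1}},t_{i+1})$ | $(2\beta+\beta^2,\ 4\beta+\beta^2,\ 1-8\beta+\beta^2)$ |
| $b_E$, for $E$ not $i$-active | $\beta/2$ |

For $z\in[0,1]^J$, define $d_E(z)=1-z(E)$ and
$$f_E(z)=\frac{z(b_E)-\beta}{\eta_E}+d_E(z)-d_{E'}(z)-d_{E''}(z),$$
$$h_{i,q}(z)=\frac{z(b_{L_i})+z(b_{L_i^*})-2\beta+\beta\,|z(q)-r_i(q)|}{\eta}-6\qquad(q\in J_i).$$
Let $F$ be the maximum of $0$ and all the functions $d_E$, $f_E$ and $h_{i,q}$. It is a maximum of finitely many affine functions with rational coefficients. We also write
$$\Phi_E(z,\ell)=\max\Big\{\ell,\ \frac{z(b_E)-\beta}{\eta_E}-\ell\Big\}.$$

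Given $u\in[0,1-10\beta]$, extend $r_i$ to a vector $z^i\in[0,1]^J$ by setting
$$z^i(a_{L_i})=z^i(a_{L_i^*})=\beta,\qquad z^i(t_{i+2})=1,\qquad z^i(a_E)=1-u\ \text{ for $E$ not $i$-active}.$$

**Lemma 5.1.** *Let $z\in[0,1]^J$ and $\ell\in[0,1]$.*

1. *Suppose that every block has $z$-mass $1-\ell$, and that the $b$-coordinates of all blocks other than $E$ vanish. Then $F(z)=\Phi_E(z,\ell)$.*
2. *Suppose that some block satisfies $d_E(z)>\ell$, and that $F(z)\le\Phi_E(z,\ell)$ for every such block. Then, for some $i$, we have $|z(q)-r_i(q)|<\beta^2/3$ for all $q\in J_i$.*
3. *$F(z^i)\le3-u-2\beta$ for every $i$.*

### 5.2. Encoding the cost by coalitions

Let $\mathcal G$ be the set of those affine pieces of $F$ that are positive somewhere on $[0,1]^J$. Choose a positive integer $D$ such that every $Dg$, $g\in\mathcal G$, has integer coefficients, including the constant term. Write $c_{g,q}$ for the coefficient of $z(q)$ in $Dg$, and $m_g$ for the maximum of $Dg$ on the cube, which is a positive integer. Take an integer $K$ larger than all $|c_{g,q}|$ and all $m_g$, and put
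$$\kappa=\frac D{2K},\qquad W_0=\frac{89}2.$$

The set $\mathcal X_0$ consists of $J$ and the following *auxiliary* players:

- for each $q\in J$, a player $\bar q$ and two groups $Z_q^+,Z_q^-$ of $K$ players each;
- a group $Z^0$ of $K$ players;
- five players $p,\pi,\rho_1,\rho_2,\rho_3$.

The *links* are the coalitions
$$\{q\}\cup Z_q^-,\qquad\{\bar q\}\cup Z_q^+,\qquad\{q,\bar q\}\qquad(q\in J),$$
$$Z^0,\qquad\{\pi,\rho_1,\rho_2\},\qquad\{\rho_1,\rho_3\},\qquad\{\rho_2,\rho_3\}.$$
A *guard* for $g\in\mathcal G$ is any coalition consisting of $p$, $\pi$, exactly $K-m_g$ members of $Z^0$ and, for each $q\in J$, exactly $|c_{g,q}|$ members of $Z_q^-$ if $c_{g,q}>0$, or of $Z_q^+$ if $c_{g,q}<0$.

A vector $x$ *satisfies* a coalition $B$ if $x(B)\ge1$, and $B$ is *tight* at $x$ if $x(B)=1$. For $x\ge0$, let $z_x(q)=\min\{x(q),1\}$ for $q\in J$.

**Lemma 5.2.**

1. *If $x\in\mathbb R_+^{\mathcal X_0}$ satisfies all links and guards, then $x(\mathcal X_0)\ge W_0+\kappa F(z_x)$.*
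2. *Every $z\in[0,1]^J$ extends to a vector $\xi[z]\in\mathbb R_+^{\mathcal X_0}$ of total $W_0+\kappa F(z)$ that satisfies all guards and makes all links tight.*

### 5.3. The game and its three regions

Add a reserve $\mathcal X_1$ of $M$ players, and let $\mathcal X=\mathcal X_0\cup\mathcal X_1$. Let $\mathcal W$ consist of the links, the inclusion-minimal guards, and the coalitions
$$E\cup\{k\}\quad(E\text{ a block},\ k\in\mathcal X_1),\qquad\qquad S_i\cup\{t_i\}\quad(i=1,2,3).$$
No member of $\mathcal W$ contains another, and each has at least two players in $\mathcal X_0$.

Define $v_T(\mathcal X)=T$. For $A\ne\mathcal X$, put $v_T(A)=1$ if $A$ contains a member of $\mathcal W$, and $v_T(A)=0$ otherwise. We assume from now on that
$$M\ge M_0,\qquad T_0\le T\le(1-10\beta)M,\tag{1}$$
where $T_0=2|\mathcal X_0|+3\kappa+70$, and $M_0$ is a constant depending only on $\beta$ that is specified in the appendix.

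Write $\Delta_T=\{x\ge0\mid x(\mathcal X)=T\}$ and $\mathcal C=\mathcal M(v_T)$. The core $\mathcal C$ is non-empty, since we may give $1$ to every player in $\mathcal X_0$ and the rest to the reserve.

Let $\mathcal D$ be the set of $x\in\mathbb R^{\mathcal X}$ for which there are $B\in\mathcal W$ and a strictly positive $c\in\mathcal C$ such that $B$ is the only member of $\mathcal W$ tight at $c$, and $c>x$ on $B$. Let
$$U_i=\{x\in\mathbb R^{\mathcal X}:\ |x(q)-r_i(q)|<\beta^2/3\ \ \forall q\in J_i\}.$$
These sets are open. The core dominates every other imputation outside the three regions $U_i$:

**Lemma 5.3.** *$\Delta_T\subseteq\mathcal C\cup\mathcal D\cup U_1\cup U_2\cup U_3$.*

We next choose one point in each region. Define $u$ by
$$W_0+\kappa(3-u-\beta)+Mu=T.\tag{2}$$
By (1), $22/M\le u\le T/M\le1-10\beta$. Take $\xi[z^i]$ on $\mathcal X_0$ and give $u$ to each reserve player. By Lemma 5.1(3), the total is less than $T$. Share the remainder equally among the auxiliary players, and call the result $y^i$. It is strictly positive, belongs to $\Delta_T\cap U_i$, and satisfies all links and guards strictly.

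**Lemma 5.4.** *Let $x\in\Delta_T$ and $A\ne\emptyset,\mathcal X$. If $x\ge y^i$ on $A$ and $x(A)\le\widehat{v}_T(A)$, then $x\in\mathcal D\cup U_i\cup U_{i-1}$.*

As a consequence, a stable set would have to meet $U_i$ exactly when it misses $U_{i-1}$, which is impossible on a cycle of length three.

**Proposition 5.1.** *Under (1), every game $v$ with $v_T\le v\le\widehat v_T$ is robustly unsolvable.*

## 6. Conclusions

We have found the asymptotically exact level to which a distortion must bring the claims of the coalitions in order to guarantee a stable set. Table 1 gives the resulting ranges for the models in [10].

**Table 1.** *Distortions of the lower probability in Theorem 4.1, with $s=(1+\varepsilon)/n$.*

| Model | No stable set | The credal set is stable |
|---|---|---|
| IVBM | $b\theta+a\ge s$ | $b\theta+a\le1/n$ |
| ITV | $\delta\le\theta-s$ | $\delta\ge\theta-1/n$ |
| ILV | $\delta\le1-s/\theta$ | $\delta\ge1-1/(n\theta)$ |
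| IPMM | $\delta\le(\theta-s)/(1-\theta)$ | $\delta\ge(\theta-1/n)/(1-\theta)$ |

Two limitations should be noted. First, $n_0$ is very large, and we have not tried to reduce it. Second, the theorem allows taking the natural extension after distorting, but not before. For a fixed coherent starting point, our results only exclude stable sets under sufficiently small distortions. We do not know whether coherence alone ensures that an ILV distortion with some $\delta<1$, independent of $n$, always has a stable set.

## A. Proofs

### Proof of Proposition 3.1

Assume strong commutativity, and let $y(A)\ge\underline P(A)$ for all $A$. With $1-\delta=1/y(\mathcal X)$, the probability $(1-\delta)y$ belongs to the distorted credal set. Hence $(1-\delta)y\ge(1-\delta)P$ on singletons for some $P\in\mathcal M(\underline P)$, and the core is large. Conversely, if the core is large and $Q$ belongs to the distorted credal set, then largeness applied to $Q/(1-\delta)$ gives $P\in\mathcal M(\underline P)$ with $Q\ge(1-\delta)P$. The other inclusion always holds.

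Now let $v=\underline Q_\delta^{\rm LV}[\underline P]$, and let $x$ be an imputation outside $\mathcal M(v)$. Take a minimal $S$ with $x(S)<v(S)$. Raise the payoffs in $S$ equally until their sum is $v(S)$, and give $1$ to all other players. The resulting vector $x'$ satisfies $x'(A)\ge(1-\delta)\underline P(A)$ for all $A$. By largeness, $(1-\delta)P\le x'$ for some $P\in\mathcal M(\underline P)$. Equality holds on $S$, because $(1-\delta)P(S)\ge v(S)=x'(S)$. Adding mass $\delta$ to $(1-\delta)P$ outside $S$ gives an element of $\mathcal M(v)$ that dominates $x$. $\square$

### Proof of Proposition 3.2

Let $v$ be the lower probability, and choose $x$ and $S$ as in the previous proof. Raise the payoffs in $S$ in the same way, and share $1-v(S)$ equally among the other players. Each of them gets at least $(1-1/n)/(n-1)=1/n$. The resulting vector lies in the core and dominates $x$. $\square$

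### Proof of Lemma 5.1

Put $e_E=d_E(z)-\ell$, so that
$$f_E(z)=\frac{z(b_E)-\beta}{\eta_E}-\ell+e_E-e_{E'}-e_{E''}.\tag{3}$$

(1) All the functions $d$ equal $\ell$. By (3), $f_E(z)=(z(b_E)-\beta)/\eta_E-\ell$, and the other functions $f$ are negative. Since $|z(q)-r_i(q)|\le1$, the value $h_{i,q}(z)$ is negative unless $E\in\{L_i,L_i^*\}$. In that case it is at most $(z(b_E)-\beta)/\eta-6\le f_E(z)$.

(2) If $e_E>0$, then $\ell<d_E(z)\le F(z)\le\Phi_E(z,\ell)$. Therefore
$$0<F(z)\le\frac{z(b_E)-\beta}{\eta_E}-\ell.\tag{4}$$
As $f_E\le F$, Equations (3) and (4) give $e_{E'}+e_{E''}\ge e_E>0$. By the table of associated blocks, there is an $i$ with $e_{L_i}>0$ and $e_{L_i^*}>0$.

Let $m\le m^*$ be the numbers $z(b_{L_i})-\beta$ and $z(b_{L_i^*})-\beta$ in increasing order. By (4), $m>0$ and $h_{i,q}(z)\le m/\eta$. Thus $m^*+\beta|z(q)-r_i(q)|\le6\eta$, and so $|z(q)-r_i(q)|<6\eta/\beta=\beta^2/3$.

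(3) We have $d_E(z^i)\le1$, $h_{i,q}(z^i)=0$, and $h_{j,q}(z^i)\le-6$ for $j\ne i$. Now use (3) with $z=z^i$ and $\ell=u$. Blocks that are not $i$-active have $e_E=-\beta/2$, and so do their associated blocks. For them $f_E(z^i)<0$. Moreover,
$$e_{L_i}=e_{L_i^*}=1-u-2\beta-3\eta>2\beta,\qquad e_{S_{i+1}}\le e_{S_i}=1-u-6\beta.$$
Hence $f_{L_i}(z^i)=f_{L_i^*}(z^i)=3-u-e_{L_i}<3-u-2\beta$. For $E\in\{S_i,S_{i+1}\}$,
$$f_E(z^i)\le3+\beta-u-4\beta+3\eta+\beta/2\le3-u-2\beta.\qquad\square$$

### Proof of Lemma 5.2

We use the identity
$$Dg(z)=m_g-\sum_{q:\,c_{g,q}>0}c_{g,q}\,(1-z(q))-\sum_{q:\,c_{g,q}<0}|c_{g,q}|\,z(q).\tag{5}$$

(1) Write $z=z_x$. The 43 links $\{q\}\cup Z_q^-$, $\{\bar q\}\cup Z_q^+$ and $Z^0$ are disjoint. Let $\sigma_q^-,\sigma_q^+,\sigma^0\ge0$ be the amounts by which their masses exceed $1$, and let $\sigma$ be the sum of these amounts. Since $x(q)\ge z(q)$ and $x(\bar q)\ge1-z(q)$,
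$$x(Z_q^-)\le1-z(q)+\sigma_q^-,\qquad x(Z_q^+)\le z(q)+\sigma_q^+,\qquad x(Z^0)=1+\sigma^0.$$
The $m$ poorest members of a group hold at most a fraction $m/K$ of its mass. By (5), the guard for $g$ formed by the poorest members has mass at most $1-Dg(z)/K+\sigma+x(p)+x(\pi)$. Consequently,
$$DF(z)/K\le\sigma+x(p)+x(\pi).$$
Adding the inequalities of the three links that involve $\rho_1,\rho_2,\rho_3$ gives
$$x(\{\pi,\rho_1,\rho_2,\rho_3\})\ge\frac{3+x(\pi)}2.\tag{6}$$
Thus $x(\mathcal X_0)\ge W_0+\sigma+x(p)+x(\pi)/2\ge W_0+\kappa F(z)$.

(2) Give $1-z(q)$ to $\bar q$. Give each member of $Z_q^+$, $Z_q^-$ and $Z^0$ the amount $z(q)/K$, $(1-z(q))/K$ and $1/K$, respectively. With $s=DF(z)/K\in[0,1]$, give the players $(p,\pi,\rho_1,\rho_2,\rho_3)$ the payoffs
$$\Big(0,\ s,\ \frac{1-s}2,\ \frac{1-s}2,\ \frac{1+s}2\Big).\tag{7}$$
All links are tight, and the total is $W_0+s/2$. By (5), each guard for $g$ has mass $1-Dg(z)/K+s\ge1$. $\square$

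### Choice of $M_0$

There are finitely many convex cones generated by indicators of subsets of $\mathcal X_0$, and they are closed. Hence there is $\mu_0>0$ such that, for each of these cones $\Gamma$ and each $A\subseteq\mathcal X_0$,
$$0<\mu<\mu_0\ \text{ and }\ I_A+\mu I_{\mathcal X_0}\in\Gamma\quad\Longrightarrow\quad I_A\in\Gamma.\tag{8}$$
We take $M_0=\max\{6|\mathcal X_0|,\ 2\kappa,\ 43/\beta,\ 10+9/\mu_0\}$.

### Proof of Lemma 5.3

Let $x\in\Delta_T\setminus\mathcal C$, and put $z=z_x$ and $\ell=\min_{k\in\mathcal X_1}x(k)\le T/M<1$.

**Case 1: some link or minimal guard $B$ is not satisfied.** Raise the payoffs in $B$ equally until $B$ is tight. Give $2$ to each player in $\mathcal X_0\setminus B$, and share the rest of $T$ equally over the reserve. The resulting vector is strictly positive, since $T>2|\mathcal X_0|$. Every other member of $\mathcal W$ meets $\mathcal X_0\setminus B$, because $\mathcal W$ is an antichain and $B$ contains no block. So $x\in\mathcal D$.

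**Case 2: all links and guards are satisfied, and $d_E(z)>\ell$ for some block.** If $F(z)\le\Phi_E(z,\ell)$ for all such blocks, Lemma 5.1(2) applies for some $i$. The coordinates of $z$ in $J_i$ are then less than $1$, so they agree with those of $x$. Hence $x\in U_i$.

Otherwise, fix a block $E$ with $d_E(z)>\ell$ and $F(z)>\Phi_E(z,\ell)$. Note that $z=x$ on $E$. Define $z'$ as follows:

- $z'(b_E)=x(b_E)$ and $z'(a_E)=1-\ell-x(b_E)$, so that $z'(a_E)>x(a_E)$;
- every other block has $a$-coordinate $1-\ell$ and $b$-coordinate $0$;
- $z'(t_j)=1$ for all $j$.

Take $\xi[z']$ on $\mathcal X_0$ and $\ell$ on the reserve. This vector satisfies all of $\mathcal W$. By Lemmas 5.1(1) and 5.2, its total is
$$W_0+\kappa\Phi_E(z,\ell)+M\ell<W_0+\kappa F(z)+M\ell\le T.$$

Choose $k\in\mathcal X_1$ with $x(k)=\ell$, and let $B=E\cup\{k\}$. For a small $\tau>0$, subtract $2\tau$ from $a_E$, add $\tau$ to $b_E$ and to $k$, and add $3\tau$ to every player outside $B$. Give what remains of $T$ to $p$. Then $B$ is still tight, while every other member of $\mathcal W$ has gained at least $\tau$. The new vector is strictly positive and exceeds $x$ on $B$. Hence $x\in\mathcal D$.

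**Case 3: neither of the above holds.** The only members of $\mathcal W$ that $x$ can fail to satisfy are the $S_j\cup\{t_j\}$. Let $B=S_i\cup\{t_i\}$ have the largest deficit $\alpha=1-x(B)>0$. Then $\ell\ge1-x(S_i)\ge\alpha$.

Add $\alpha/3$ to each member of $B$ and $2\alpha$ to every other player in $\mathcal X_0$, and subtract $\alpha/3$ from each reserve player. Since $M\ge6|\mathcal X_0|$, the total has not increased, and we give the difference to $p$. The result is strictly positive and makes $B$ tight.

Every link and guard has gained mass, every block has gained at least $2\alpha/3$, and the other two coalitions $S_j\cup\{t_j\}$ have gained $6\alpha$. So all other members of $\mathcal W$ are strictly satisfied, and $x\in\mathcal D$. $\square$

### Proof of Lemma 5.4

Write $y=y^i$.

**Step 1: a bound on core elements.** Let $c\in\mathcal C$, and let $\ell$ be its least reserve payoff. Suppose that an $i$-active block $E$ satisfies $c\ge y$ on $E$ and $c(E)\le1$. Every function $d$ is at most $\ell$ at $z_c$, and $(y(b_E)-\beta)/\eta_E\ge3$. Therefore
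$$F(z_c)\ge f_E(z_c)\ge3+(1-c(E))-2\ell.\tag{9}$$
We claim that
$$1-c(E)<u.\tag{10}$$
Otherwise $\ell\ge1-c(E)\ge u$. Lemma 5.2, Equation (9) and $M\ge2\kappa$ would then give
$$T\ge W_0+\kappa(3+u-2\ell)+M\ell\ge W_0+\kappa(3-u)+Mu,$$
which contradicts (2).

**Step 2: $A$ contains an $i$-active block.** Let $c\in\mathcal C$ minimise the mass of $A$. If $x\in\mathcal C$, then $x$ is such a minimiser, and we take $c=x$.

As $A\ne\mathcal X$, the minimum does not change if the total is only required to be at most $T$. Linear programming duality gives
$$I_A+\mu I_{\mathcal X}=\sum_{B\in\mathcal W}\lambda_BI_B+\nu,\tag{11}$$
where $\mu,\lambda,\nu\ge0$, the weights $\lambda$ are supported on coalitions tight at $c$, and the vector $\nu$ is supported on the zeros of $c$.

Obtain $y'$ from $y$ by adding $1$ to every player in $J\setminus A$ and lowering the reserve payoffs equally, so that the total remains $T$. Each reserve payoff falls by at most $21/M<\min\{u,\beta/2\}$. Thus $y'>0$, and $y'\le y$ on $A$.

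Call $B\in\mathcal W$ *exceptional* if $B=E\cup\{k\}$, where $E\subseteq A$ is an $i$-active block and $k\in\mathcal X_1\cup A$. All other members of $\mathcal W$ are strictly satisfied by $y'$. Indeed, links and guards were already strictly satisfied by $y$. Coalitions containing a block that is not $i$-active had slack at least $\beta/2$. The remaining non-exceptional ones contain a player in $J\setminus A$.

Since $y'(A)\le x(A)\le c(A)$, multiplying (11) by $y'-c$ gives
$$0\ge y'(A)-c(A)=\sum_B\lambda_B\,(y'(B)-1)+\nu\cdot y'.$$
The pair $(\lambda,\nu)$ is non-zero, so $\lambda_B>0$ for some exceptional $B=E\cup\{k\}$.

In particular, $x\ge y$ on an $i$-active block $E$. For every such block, $r_i(b_E)\ge r_{i+1}(b_E)+\beta^2$, and therefore $x\notin U_{i+1}$. By Lemma 5.3, it only remains to show that $x\notin\mathcal C$. Suppose from now on that $x=c\in\mathcal C$.

**Step 3: $\mu$ is positive and small.** The coalition $E\cup\{k\}$ is tight, so (10) gives $c(k)<u\le y(k)$. Hence $k\notin A$, and so $k\in\mathcal X_1$. Coordinate $k$ of (11) shows that $\mu>0$.

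By (11), every player now has payoff zero or belongs to a tight coalition. It follows that $c\le1$. It also follows that all reserve players have the same payoff $\ell$, namely the least non-negative amount that completes every block to mass at least $1$. We have $\ell>0$ because $T>|\mathcal X_0|$. Also $\ell=c(k)<u$, which implies $A\subseteq\mathcal X_0$.

Sum (11) over the reserve. This shows that $M\mu$ is the total weight of the coalitions formed by a block and a reserve player. For each of the nine blocks, its $a$-coordinate in (11) bounds the corresponding weight by $1+\mu$. Thus $M\mu\le9(1+\mu)$, and $\mu<\mu_0$.

**Step 4: $c$ has least cost among the minimisers.** Let $\Pi$ be the set of non-negative vectors on $\mathcal X$ that equal $\ell$ on the reserve and satisfy all of $\mathcal W$, with no condition on the total. By (11),
$$c'(A)+\mu c'(\mathcal X_0)\ge c(A)+\mu c(\mathcal X_0)\qquad\forall c'\in\Pi.\tag{12}$$

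Restrict (11) to $\mathcal X_0$ and apply (8). This expresses $I_A$ as a non-negative combination of the $I_{B\cap\mathcal X_0}$, with $B$ tight at $c$, and of indicators of single players with payoff zero. Every set with positive weight is contained in $A$. Since $c\ge y>0$ on $A$, the latter indicators do not occur. Hence
$$I_A=\sum_{B\in\mathcal B}\lambda'_B\,I_{B\cap\mathcal X_0}$$
for some family $\mathcal B\subseteq\mathcal W$ of coalitions tight at $c$ and some weights $\lambda'_B>0$.

If $c'\in\Pi$ makes every member of $\mathcal B$ tight, then $c'(A)=c(A)$, and (12) gives
$$c'(\mathcal X_0)\ge c(\mathcal X_0).\tag{13}$$

**Step 5: a cheaper minimiser exists.** Suppose first that $\mathcal B$ contains a guard. Then $p\in A$, so $c(p)>0$. As the guard is tight, $s=c(p)+c(\pi)\le1$. Replace the payoffs of $p,\pi,\rho_1,\rho_2,\rho_3$ by those in (7), with this value of $s$. The masses of all guards are unchanged, the three links involving these players become tight, and no other member of $\mathcal W$ is affected. By (6), the total falls by at least $c(p)/2$. This contradicts (13).

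Suppose instead that $\mathcal B$ contains no guard. Let $z^*$ have $a$-coordinate $1-\ell$ and $b$-coordinate $0$ on every block, and $z^*(t_j)=\ell$ for all $j$. Let $c'$ equal $\xi[z^*]$ on $\mathcal X_0$ and $\ell$ on the reserve. Then $c'\in\Pi$, and every member of $\mathcal W$ that is not a guard is tight at $c'$. Lemma 5.1(1) gives $F(z^*)=\ell$. On the other hand, $1-c(E)=\ell$, so (9) gives $F(z_c)\ge3-\ell>\ell$. By Lemma 5.2, $c'(\mathcal X_0)<c(\mathcal X_0)$, again contradicting (13). $\square$

### Proof of Proposition 5.1

The core of $v$ is $\mathcal C$. Below, $w$ is a game close to $v$ with $w(\mathcal X)=T$. The points $y^i$ are imputations of $w$, because they are strictly positive and $\widehat v_T$ vanishes on singletons. Indeed, any one player can be given $0$ while all other players in $\mathcal X_0$ get at least $1$.

**Step 1: domination by the core persists.** Let $c$ and $B$ be as in the definition of $\mathcal D$. Near $c$, the core is described by the two conditions $x(\mathcal X)=T$ and $x(B)\ge1$. So if $c$ minimises the mass of $A$ over $\mathcal C$, then $I_A=\alpha I_B+\alpha'I_{\mathcal X}$ with $\alpha\ge0$, which forces $A\in\{\emptyset,B,\mathcal X\}$.

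Consequently $v(B)=1$, and $c(A)>v(A)$ for all $A\notin\{\emptyset,B,\mathcal X\}$. Transfer the amount $w(B)-1$ from a player outside $B$ to one inside. For $w$ close to $v$, this gives an element of $\mathcal M(w)$ with mass $w(B)$ on $B$, and it tends to $c$ as $w\to v$.

**Step 2: the imputations that dominate $y^i$.** We claim that, for $w$ close enough to $v$, every imputation of $w$ that dominates $y^i$ belongs to $U_i\cup U_{i-1}$ or is dominated by an element of $\mathcal M(w)$.

If not, there are games $w_m\to v$ and corresponding counterexamples $x_m$. Passing to a subsequence, we may assume that they dominate the same $y^i$ via the same $A$, and that $x_m\to x\in\Delta_T$. Here $A\ne\mathcal X$, since all imputations have total $T$. In the limit, $x\ge y^i$ on $A$ and $x(A)\le v(A)\le\widehat v_T(A)$.

Lemma 5.4 gives $x\in\mathcal D\cup U_i\cup U_{i-1}$. If $x$ lies in one of the two open regions, so does $x_m$ for large $m$. If $x\in\mathcal D$, Step 1 shows that $x_m$ is dominated by an element of $\mathcal M(w_m)$ for large $m$. Both conclusions contradict the choice of $x_m$.

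**Step 3: the odd cycle.** Let $x\in U_{i-1}$ and $x'\in U_i$ be imputations of $w$. On each member of $S_i\cup\{t_i\}$ we have $r_{i-1}=r_i+\beta^2$, so $x>x'$ on that coalition. Moreover, for $w$ close to $v$,
$$x(S_i\cup\{t_i\})<1-2\beta+4\beta^2<1-\beta<w(S_i\cup\{t_i\}).$$
Thus $x$ dominates $x'$.

Suppose that $V$ is a stable set of $w$. If $V$ meets $U_{i-1}$, it therefore misses $U_i$. If $V$ misses $U_{i-1}$, it meets $U_i$: either it contains $y^i$, or it contains an imputation that dominates $y^i$, and that imputation lies in $U_i$ by Step 2. Hence $V$ meets $U_i$ if and only if it misses $U_{i-1}$. This cannot hold for all $i$ modulo $3$. $\square$

### Proof of Theorem 4.1

Choose a rational $\beta\in(0,1/10)$ with $(1-10\beta)(1+\varepsilon)>1$, and put $\theta=1/T_0$. Take $n_0$ so that, for all $n\ge n_0$, the number $M=n-|\mathcal X_0|$ satisfies
$$M\ge M_0\qquad\text{and}\qquad T_0\le\frac n{1+\varepsilon}\le(1-10\beta)M.$$
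Let $\underline P=v_{T_0}/T_0$. This is a lower probability that avoids sure loss and has the required values.

Part 1 follows from Proposition 3.2. For part 2, let $T=1/\phi(\theta)$. Since $(1+\varepsilon)/n\le\phi(\theta)\le\theta$, condition (1) holds. As $\phi(0)=0$, we have $\underline Q_\phi[\underline P]=v_T/T$, whose natural extension is $\widehat v_T/T$. Rescaling a game rescales its stable sets, so Proposition 5.1 gives the result. $\square$

### Proof of Corollary 4.1

Use the construction with $\varepsilon=1$, and put $C=2/\theta$. For $A\ne\mathcal X$, let $\underline P'(A)$ be $\theta$ times the largest number of pairwise disjoint members of $\mathcal W$ contained in $A$, and let $\underline P'(\mathcal X)=1$. Then $\underline P'$ has the same credal set as $\underline P$. Since this set is non-empty, $\underline P'$ is a superadditive lower probability that avoids sure loss.

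For each $\delta$, the ILV distortion of $\underline P'$ lies between the ILV distortion of $\underline P$ and the natural extension of the latter. Theorem 4.1 applies when $(1-\delta)\theta\ge2/n$, that is, when $\delta\le1-C/n$. The converse assertion follows from Proposition 3.2. $\square$

### Proof of Corollary 4.2

Taking $\phi$ to be the identity in Theorem 4.1 shows that the natural extension of $\underline P$, which is coherent, is robustly unsolvable. The coherent lower probabilities form a convex subset of $\mathbb R^{2^n-2}$. It has non-empty interior, because it contains the full-dimensional simplex of belief functions. Every neighbourhood of one of its points therefore contains a non-empty open set of coherent lower probabilities. $\square$
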